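# On the Permissibility of Kernel-Based Spartan Random Field Models on Irregular Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elogne and Hristopulos (2006) estimate the square "curvature" of a scattered sample by a signed combination of three kernel averages. This paper asks whether that quantity behaves like a square, and whether the Spartan energy built from it defines a Gibbs random field. The sites are independent and uniform, with density $\rho$, in a periodic $d$-dimensional domain, and the bandwidth is $h$. It is proved that the low spectrum of the curvature form is asymptotically that of $\Delta^2+\tau\Delta$. Here $\tau=\kappa/(\rho h^{d+2})$, and $\kappa>0$ is an explicit functional of the kernel. The irregularity of the grid thus lowers the shape coefficient from $\eta_1$ to $\eta_1-\xi^2\tau$. This gives a sharp bandwidth threshold for permissibility and identifies the limiting field above it. The spectral formula holds when the number of neighbors grows faster than $(\log n)^2$, $\log n\log\log n$ or $\log n$, for $d=1$, $d=2$ and $d\ge3$ respectively. These orders are optimal. It is also shown that permissibility forces a nugget effect for $d\geq 2$.

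**Keywords:** permissibility, signed graph Laplacian, homogenization, bandwidth selection

## I. Introduction

Spartan Spatial Random Fields (SSRFs) describe spatial dependence through an energy functional (Hristopulos, 2003). In the Fluctuation-Gradient-Curvature (FGC) model, the energy combines the squares of the field, its gradient and its Laplacian. For irregular grids, Elogne and Hristopulos (2006), hereafter EH, replace the derivative terms by kernel averages over pairs of sites. They study the mean and variance of these *sample constraints* for a field that is independent of the sites.

This paper treats the constraints as quadratic forms in the data. The curvature constraint is a difference of non-negative forms, so its sign is in question. If the resulting energy takes a negative value, there is no Gibbs density. The stochastic local interaction model of Hristopulos (2015) uses a similar three-term curvature, with other coefficients and local bandwidths, and obtains permissibility by assuming that this term is non-negative. A later version drops the curvature term and is proved to be positive definite (Hristopulos *et al.*, 2020). We know of no permissibility criterion for a kernel curvature term on a random grid.

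The curvature constraint is also the quadratic form of a graph Laplacian with weights of both signs. For non-negative weights, spectral convergence to a second-order operator is known near the connectivity scale (García Trillos *et al.*, 2020) and down to the percolation threshold (Armstrong and Venkatraman, 2023). Higher-order energies are usually obtained from powers of such Laplacians, which are automatically non-negative (García Trillos *et al.*, 2022). Sign-changing kernels have been studied in the continuum (Mengesha and Du, 2013), and rare patterns are known to obstruct the homogenization of random sign-changing media (Dang *et al.*, 2026). These results do not cover the EH weights. Their second moment vanishes, so the whole second-order term is generated by the disorder.

Let $n$ be the number of sites, $\rho$ their density, $h$ the bandwidth, $\eta_1$ the shape coefficient and $\xi$ the characteristic length. The following results are obtained for uniform sampling of a periodic domain.

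1. The low eigenvalues of the curvature constraint follow the dispersion relation $|k|^4-\tau|k|^2$, where $\tau=\kappa/(\rho h^{d+2})$ and $\kappa$ is given in (6). In a fixed domain they converge to those of $\Delta^2$ if and only if $nh^{d+2}\to\infty$ (Theorem 2 and Remark 2).
2. The range of bandwidths in which this relation holds is determined up to constant factors (Theorems 2 and 3).
3. For $\eta_1>-2$, the kernel energy becomes permissible at the critical bandwidth
$$h_c=\left[\frac{\kappa\,\xi^2}{(\eta_1+2)\,\rho}\right]^{1/(d+2)},$$
which is much larger than the distance between near neighbors. Above $h_c$, local averages of the Gibbs field converge to those of the FGC model with shape coefficient $\eta_1-\xi^2\tau$ (Theorem 4).
4. For a permissible energy, the variance at a site given all the other sites stays bounded away from zero if $d=2$ and diverges if $d\ge3$ (Theorem 5).

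Section II recalls the model and the constraints. Section III defines $\kappa$. Section IV derives the asymptotic form and the spectrum of the constraints. Section V applies these results to the Gibbs field.

## II. Review of the FGC-SSRF Model and the Sample Constraints

The continuum FGC energy is
$$\frac1{2\eta_0\xi^d}\int\left[X^2+\eta_1\xi^2|\nabla X|^2+\xi^4(\Delta X)^2\right]ds ,\qquad \eta_0,\xi>0 .$$
Without a wavevector cutoff it is permissible for $\eta_1>-2$, and the spectral density is
$$\tilde G(k;\eta_1)=\frac{\eta_0\xi^d}{1+\eta_1\xi^2|k|^2+\xi^4|k|^4}.\tag{1}$$

Let $s_1,\dots,s_n$ be sites in a domain of volume $L^d$, and let $\rho=n/L^d$. Write $s_{i,j}$ for the distance between two sites and $X_{i,j}=X_i-X_j$ for the increment of the data. Let $K$ be a radial probability density on $\mathbb R^d$, and put $K_r(z)=r^{-d}K(z/r)$ and $B_p=\int|z|^pK(z)\,dz$. The kernel average of a two-point function is
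$$\langle A_{i,j}\rangle_h=\frac{\sum_{i\ne j}K((s_i-s_j)/h)\,A_{i,j}}{\sum_{i\ne j}K((s_i-s_j)/h)} .$$
Sums over $r$ run over $\{1,\sqrt2,2\}$, and
$$c_1=8d^2,\qquad c_{\sqrt2}=-4d(d-1),\qquad c_2=-2d .$$

**Definition 1.** Fix the ratio $\beta>0$ of the gradient bandwidth to the curvature bandwidth. The sample constraints of a zero-mean field are
$$\overline{\mathcal S_0}=\frac1n\sum_iX_i^2,\qquad 
\overline{\mathcal S_1}=\frac{d\,\langle X_{i,j}^2\rangle_{\beta h}}{\langle s_{i,j}^2\rangle_{\beta h}},\qquad
\overline{\mathcal S_2}=\frac{\sum_r\hat c_r\langle X_{i,j}^2\rangle_{rh}}{2\langle s_{i,j}^4\rangle_h}.\tag{2}$$
Here $\hat c_2=c_2$, and $\hat c_1,\hat c_{\sqrt2}$ solve
$$\sum_r\hat c_r\langle s_{i,j}^2\rangle_{rh}=0,\qquad \sum_r\hat c_r\langle s_{i,j}^4\rangle_{rh}=-8d(d+2)\langle s_{i,j}^4\rangle_h.\tag{3}$$

For $d\geq2$, solving (3) gives the correction factors $\mu_1=\hat c_1/c_1$ and $\mu_2=\hat c_{\sqrt2}/c_{\sqrt2}$ of EH. The theorems below also hold with $c_r$ in place of $\hat c_r$.

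**Definition 2.** The kernel FGC energy is
$$H[X]=\frac{L^d}{2\eta_0\xi^d}\left[\overline{\mathcal S_0}+\eta_1\xi^2\,\overline{\mathcal S_1}+\xi^4\,\overline{\mathcal S_2}\right].\tag{4}$$
It is *permissible* if it is positive definite on $\mathbb R^n$, that is, if $e^{-H}$ is integrable.

**Remark 1.** The origin of the negative directions is easily seen for sites in $\mathbb R^d$. Write $\overline{\mathcal S_2}=\sum_{i<j}w_{i,j}X_{i,j}^2$ with symmetric weights. By (3), its values on the $d$ coordinate functions add up to zero. If the form were non-negative, each coordinate function would be a null vector, so $\sum_jw_{i,j}(s_i-s_j)=0$ at every site. A single unbalanced site therefore makes $\overline{\mathcal S_2}$ negative for some data. The problem is to determine how negative it becomes.

## III. The Curvature Kernel

Assume that $K$ is Lipschitz and compactly supported. Define
$$W=\frac1{B_4}\sum_rc_rK_r,\qquad w=\int W=\frac{4d^2+2d}{B_4},\qquad m(q)=\int W(z)(1-\cos q\cdot z)\,dz.\tag{5}$$

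**Definition 3.** The *disorder coefficient* $\kappa$ and the *shift* $\tau$ are
$$\kappa=\frac1{d(2\pi)^d}\int_{\mathbb R^d}\frac{|\nabla m(q)|^2}{m(q)}\,dq,\qquad \tau=\frac{\kappa}{\rho h^{d+2}}.\tag{6}$$

**Lemma 1.** *The function $m$ is smooth, radial and positive for $q\ne0$, and it tends to $w$ at infinity. Near zero, $m(q)=|q|^4+O(|q|^6)$ and $\nabla m(q)=O(|q|^3)$. All second moments of $W$ vanish, and $0<\kappa<\infty$.*

**Proof:** Let $Z$ have density $K$, and let $e_1,\dots,e_d$ be an independent, uniformly distributed orthonormal frame. Then
$$B_4\,m(q)=\mathbb E\Big[\sum_{a=1}^d\big(2-2\cos(|Z|\,q\cdot e_a)\big)\Big]^2 .$$
To verify this, expand the square and use that $|Z|e_a$ has the law of $Z$, while $|Z|(e_a\pm e_{a'})$ has the law of $\sqrt2Z$ for $a\ne a'$. The identity gives the positivity and the expansion at zero, and hence the vanishing of the second moments. The limit at infinity follows from the Riemann–Lebesgue lemma.

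Let $V_a(z)=z^{(a)}W(z)$, where $z^{(a)}$ is the $a$-th coordinate. Its Fourier transform is $-i\partial_am$, so $\nabla m\in L^2$. The integrand in (6) is $O(|q|^2)$ near zero, and $m$ is not constant. Thus $0<\kappa<\infty$. ∎

## IV. Asymptotic Properties of the Sample Constraints

### A. Formalism

1. Lengths are measured in units of $h$. The sites $x_i=s_i/h$ lie on a torus of side $M=L/h$ and have density $N=\rho h^d=n/M^d$. Thus $N$ is proportional to the mean number of interacting neighbors.

2. The sampling measure and its fluctuation are
$$\mu=\frac1N\sum_i\delta_{x_i},\qquad \nu=\mu-dx=\sum_i\nu_i,\qquad \nu_i=\frac1N\big(\delta_{x_i}-M^{-d}dx\big).$$
The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(dx)$. With a subscript $\mu$ they refer to $L^2(\mu)=\mathbb R^n$.

3. For an even kernel $\phi$ and a data vector $u$, put
$$\mathcal E_\phi(u)=\frac12\iint\phi(x-y)[u(x)-u(y)]^2\mu(dx)\mu(dy).\tag{7}$$
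Then $\mathcal E_W(u)=\langle u,\mathcal Lu\rangle_\mu$, where $\mathcal Lu=(W*\mu)u-W*(u\mu)$. The continuum analogue $\mathcal L_0f=wf-W*f$ is the Fourier multiplier with symbol $m$.

4. $E_\Lambda$ is the space of real trigonometric polynomials with frequencies $q\in(2\pi/M)\mathbb Z^d$, $|q|\le\Lambda$. We put $[p]^2=\|\nabla p\|^2+N^{-1}\|p\|^2$, so that
$$[\nabla v]^2=\|\Delta v\|^2+N^{-1}\|\nabla v\|^2 .$$
Partial differentiation does not increase $\|\cdot\|$ or $[\,\cdot\,]$ on $E_1$.

5. $\|f\|_{x,R}$ is the Hölder $C^{1/2}$ norm on the ball $B(x,R)$, and $\|f\|_\sharp^2=\int\|f\|_{x,1}^2\,dx$.

6. "W.h.p." means with probability tending to one. The symbol $o(1)$ denotes a quantity bounded w.h.p. by a deterministic null sequence, *uniformly in the data vectors and test functions*. The constants $c,C>0$ do not depend on $n$.

### B. Conditions

1. The sites are independent and uniform on the torus $\mathbb R^d/L\mathbb Z^d$, where $L=L_n$.
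2. The kernel $K$ is Lipschitz and compactly supported.
3. The bandwidth $h=h_n$ is deterministic, $M\to\infty$, and $N$ is bounded away from zero.
4. $N/\ell_n\to\infty$, where
$$\ell_n=\begin{cases}(\log n)^2,&d=1,\\ \log n\,\log\log n,&d=2,\\ \log n,&d\ge3.\end{cases}$$
5. $h\to0$ and $L^d\propto n^\delta$ for some $0<\delta<1$.

Conditions 1–3 are assumed throughout, and the last two only where stated. Condition 2 covers the triangular, quadratic and tricube kernels. Condition 5 is the densification regime of EH. Boundaries and non-uniform sampling densities are not treated.

Let $\mathfrak m=1+\sup_x\mu(B(x,1))$. By the binomial Chernoff bound, both w.h.p. and in expectation,
$$\mathfrak m\le C(1+N^{-1}\log n).\tag{8}$$
For bounded, compactly supported $\phi$ we have $|\mathcal E_\phi(u)|\le C\mathfrak m\|u\|_\mu^2$.

**Lemma 2.** *Let $\mathcal Q_j=M^dh^{2j}\,\overline{\mathcal S_j}$. Then $\mathcal Q_0(u)=\|u\|_\mu^2$ and*
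$$\mathcal Q_1=(1+\epsilon_0)\frac{2d}{\beta^2B_2}\mathcal E_{K_\beta},\qquad \mathcal Q_2=\mathcal E_W+\sum_r\epsilon_r\mathcal E_{K_r}.\tag{9}$$
*The coefficients $\epsilon_0,\epsilon_r$ depend only on the sites and are $O_P((nN)^{-1/2})$. In particular, they are $o(1)/N$.*

**Proof:** On the torus, the differences $x_i-x_j$ of distinct unordered pairs are uniform and pairwise independent. Chebyshev's inequality gives, for fixed $r>0$ and $p\geq 0$,
$$\frac1{nN}\sum_{i\ne j}K_r(x_i-x_j)|x_i-x_j|^p=r^pB_p+O_P\big((nN)^{-1/2}\big).$$
The limiting form of (3) is a non-singular system, and it is solved by the $c_r$. Hence $\hat c_r=c_r+O_P((nN)^{-1/2})$, and substitution in (2) gives (9). Finally, $(nN)^{-1/2}=N^{-1}M^{-d/2}$. ∎

### C. Fluctuations of the Sampling Network

Three published inequalities are used in this subsection.

* **Talagrand's inequality** (Bousquet, 2002). Let $Y_i$ be i.i.d. centered vectors of norm at most $b$ in a separable Banach space. Let $Z=\|\sum Y_i\|$, and let $\sigma^2$ be the supremum of $\sum\mathbb E\,l(Y_i)^2$ over linear functionals $l$ of norm one. Then
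$$\Pr(Z\ge\mathbb EZ+t)\le\exp\{-t^2/(2\sigma^2+4b\,\mathbb EZ+2bt/3)\}.$$
* **Decoupling** (de la Peña and Giné, 1999, Theorem 3.1.1). If $F$ takes values in a Banach space and $(x_j')$ is an independent copy of $(x_j)$, then $\mathbb E\|\sum_{i\ne j}F(x_i,x_j)\|\le C\,\mathbb E\|\sum_{i\ne j}F(x_i,x_j')\|$, with $C$ universal.
* **Matrix Bernstein inequality** (Tropp, 2015, Theorem 6.1.1). For independent centered symmetric $D\times D$ matrices $Y_i$ of norm at most $b$,
$$\mathbb E\Big\|\sum Y_i\Big\|\le\Big(2\Big\|\sum\mathbb EY_i^2\Big\|\log2D\Big)^{1/2}+\frac b3\log2D .$$

**Lemma 3.** *Assume Condition 4. Let $\phi$ be a fixed Lipschitz function supported in $B(0,R)$. Then, w.h.p.,*
$$|\langle f,f'\rangle_\mu-\langle f,f'\rangle|\le o(1)\|f\|_\sharp\|f'\|_\sharp,\tag{10}$$
$$|\phi*(f\nu)(x)|\le o(1)\|f\|_{x,R+2}\quad\text{for all }x,\tag{11}$$
$$\|\phi*f\|_\sharp\le C\|f\|,\qquad\|\phi*(u\mu)\|_\sharp\le C\|u\|_\mu,\qquad \|p\|_\sharp\le C\|p\|\quad(p\in E_1).\tag{12}$$
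*The function $x\mapsto\|f\|_{x,R}$ has norm at most $C_R\|f\|_\sharp$ in both $L^2(dx)$ and $L^2(\mu)$. In particular,*
$$\|\phi*\nu\|_\infty=o(1),\qquad\|\mathcal Lf-\mathcal L_0f\|_\mu\le o(1)\|f\|_\sharp.\tag{13}$$

**Proof:** Divide the torus into cubes $Q$ of side $\gamma$, where $\gamma\to0$ so slowly that $N\gamma^{d+2}/\log n\to\infty$. By the Chernoff bound, w.h.p. $|\nu(Q)|\le\gamma|Q|$ for every cube. Comparing a function $F$ with a constant on each cube gives
$$\Big|\int F\,d\nu\Big|\le C\gamma^{1/2}\int\|F\|_{x,1}\,dx .$$
This proves (10) and (11).

The first two bounds in (12) follow from the Cauchy–Schwarz inequality on a ball, applied with $\phi$ and $\nabla\phi$, and from $\mathfrak m\le C$. The third follows from the Sobolev inequality on unit balls. The statement about $\|f\|_{x,R}$ follows by covering with unit balls. Finally, apply (11) to the constant $1$ and to $f(x)-f(\cdot)$ to obtain (13). ∎

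The uniform bound in (13) is too weak for terms of order $1/N$. The next lemma shows that $\phi*\nu$ acts as a function of size $N^{-1/2}$ when it multiplies a slowly varying function.

**Lemma 4.** *Assume Condition 4. For measurable $\phi$ supported in $B(0,R)$ with $|\phi|\le1$, let*
$$A(\phi)=\sup_{p\in E_1,\ [p]=1}\int\|p\cdot(\phi*\nu)\|^2_{L^{2d}(B(x,1))}\,dx .$$
*Then $\mathbb EA(\phi)\le C_R$, and $A(\phi)\le C_R$ w.h.p.*

**Proof:** Let $G$ be the Green function of $-\Delta+N^{-1}$ on the torus, so that $\int G=N$. The heat kernel is bounded by $C(t^{-d/2}+M^{-d})$. Put
$$g=1+\int_1^\infty e^{-t/N}(t^{-d/2}+M^{-d})\,dt .$$
Apart from a term at most $N/M^d$, the quantity $g$ is $O(\sqrt N)$, $O(\log N)$ or $O(1)$ for $d=1$, $d=2$ or $d\ge3$. Hence
$$\frac{g\log M}N\to0,\qquad \sup_y\int_{B(y,R)}G\le C_R\,g,\qquad \|p\|_\infty^2\le Cg\,[p]^2\quad(p\in E_1).\tag{14}$$
The last bound follows from the Cauchy–Schwarz inequality and $M^{-d}\sum_{|q|\le1}(|q|^2+N^{-1})^{-1}\le Cg$.

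*Concentration of the weighted norm.* Define
$$\|F\|_G^2=\int G(x)\|F\|^2_{L^{2d}(B(x,2))}\,dx,\qquad Z=\Big\|\sum_i\phi*\nu_i\Big\|_G .$$
Rosenthal's inequality gives $\mathbb E|\phi*\nu(x)|^{2d}\le CN^{-d}$, so $\mathbb EZ^2\le C$. By (14), each summand has norm at most $C\sqrt g/N$. For a linear functional $l$ of norm one,
$$\sum_i\mathbb E\,l(\phi*\nu_i)^2\le\frac1N\int l(\phi(\cdot-y))^2dy\le\frac1N\sup_{\|f\|=1}\|\phi*f\|_G^2\le\frac{Cg}N .$$
The last step uses (14) and $\|\phi*f\|^2_{L^{2d}(B(x,2))}\le C\int_{B(x,R+2)}f^2$. Talagrand's inequality now gives $\Pr(Z\ge C+t)\le e^{-cNt/g}$ for $t\ge1$.

Let $U(x)=\|\phi*\nu\|^2_{L^{2d}(B(x,1))}$. Then $G*U\le Z^2$ on $B(0,1)$. Covering the torus with $CM^d$ unit balls, we obtain
$$\Pr\big(\|G*U\|_\infty^{1/2}\ge C+t\big)\le CM^de^{-cNt/g},\qquad t\ge1 .$$
By (14), $\|G*U\|_\infty\le C$ both w.h.p. and in expectation.

*Bound on the quadratic form.* By Schur's test, the operator $U^{1/2}GU^{1/2}$ has norm at most $\|G*U\|_\infty$. Equivalently, $\int Uf^2\le\|G*U\|_\infty[f]^2$ for all $f$. Apply this to each function $\partial^\alpha p(\cdot+z)$ in the Sobolev inequality
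$$\sup_{B(x,1)}p^2\le C\sum_{|\alpha|\le d}\int_{B(0,1)}|\partial^\alpha p(x+z)|^2dz .$$
It follows that $A(\phi)\le C\|G*U\|_\infty$. ∎

For a fixed Lipschitz $\phi$, apply Lemma 4 to $\phi$ and to its first derivatives. Morrey's embedding $W^{1,2d}\subset C^{1/2}$ then gives, w.h.p.,
$$\|p\cdot(\phi*\nu)\|_\sharp\le C[p],\qquad p\in E_1.\tag{15}$$

**Lemma 5.** *Assume Condition 4. Let $J$ be a fixed bounded function with compact support. For $p,p',v\in E_1$,*
$$\iint J(x-y)p(x)p'(y)\,\nu(dx)\nu(dy)=\frac{J(0)}N\langle p,p'\rangle+o(1)[p][p'],\tag{16}$$
$$\iint W(x-y)[v(x)-v(y)]^2\,\nu(dx)\nu(dy)=o(1)[\nabla v]^2.\tag{17}$$

**Proof:** Let $\Theta(J)$ be the norm, on the Hilbert space $(E_1,[\,\cdot\,])$, of the symmetric bilinear form
$$\int pp'\,(J*\nu)\,d\nu-\frac{J(0)}N\langle p,p'\rangle_\mu .$$
We first prove that, uniformly over $J$ supported in $B(0,R)$,
$$\mathbb E\,\Theta(J)\le C_R\|J\|_\infty\left[M^{-d}+(g\log M/N)^{1/2}\right].\tag{18}$$
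Take $\|J\|_\infty=1$ and $p'=p$, and expand the first term as $\sum_{i,j}\int p^2(J*\nu_j)\,d\nu_i$.

*Calculation of the diagonal terms.* The terms with $i=j$ add up to
$$\frac{J(0)}N\|p\|_\mu^2+\frac1n\left[\big(\|p\|^2-\|p\|_\mu^2\big)\int J-\int p^2\,(J*\mu)\,dx\right].$$
The second part is at most $C\mathfrak m\|p\|^2/n\le C\mathfrak mM^{-d}[p]^2$ in absolute value, and $\mathbb E\mathfrak m\le C$.

*Estimate of the off-diagonal terms.* Decouple, and condition on the second sample. Let $\nu'$ be its fluctuation measure and $A'(J)$ the corresponding quantity of Lemma 4. Put $F=J*\nu'$ and $F_i=J*(\nu'-\nu_i')$, so that $|F_i|\le|F|+2/N$.

Let $\mathsf e_x\in E_1$ represent evaluation at $x$ with respect to $[\,\cdot\,]$. By (14), $[\mathsf e_x]^2\le Cg$. The decoupled form is $\sum_iY_i$, where $Y_i$ is the centered version of $N^{-1}F_i(x_i)\,\mathsf e_{x_i}\otimes\mathsf e_{x_i}$. These matrices are conditionally independent, and
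$$\|Y_i\|\le\frac{Cg}N(1+\|F\|_\infty),\qquad 
\Big\|\sum_i\mathbb EY_i^2\Big\|\le\frac{Cg}N\sup_{[p]=1}\int(F^2+N^{-2})p^2\le\frac{Cg}N\big(1+A'(J)\big).$$
The dimension of $E_1$ is at most $CM^d$. The matrix Bernstein inequality, (8) and Lemma 4 give (18).

*Taylor expansion.* Insert $p'(y)=\sum_\alpha\partial^\alpha p'(x)(y-x)^\alpha/\alpha!$ in (16). The kernels $J_\alpha(z)=(-z)^\alpha J(z)$ vanish at zero for $\alpha\ne0$. The left side of (16) therefore differs from $J(0)N^{-1}\langle p,p'\rangle_\mu$ by at most $[p][p']\sum_\alpha\Theta(J_\alpha)/\alpha!$. The expectation of this sum tends to zero by (18), since $\sum_\alpha R^{|\alpha|}/\alpha!<\infty$. Together with (10) and (12), this proves (16).

For (17), expand both factors $v(y)-v(x)$ in the same way. All the resulting kernels vanish at zero, and $[\partial^\alpha v]\le[\nabla v]$ for $\alpha\neq0$. ∎

### D. Effective Form of the Constraints

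We now minimize over the short-wavelength part of the data. This is the usual corrector construction of homogenization theory (Jikov *et al.*, 1994), written as a Schur complement. The weights are not positive, so the coercivity needed for the minimization has to be proved.

**Theorem 1** (Effective Form of the Sample Constraints). *Assume Condition 4 and fix $0<\Lambda<1/2$. W.h.p. there are a linear map $T:E_\Lambda\to\mathbb R^n$ and a subspace $\mathcal Z\subset\mathbb R^n$ such that every data vector has a unique representation $u=Tv+\zeta$, with $v\in E_\Lambda$ and $\zeta\in\mathcal Z$. They satisfy*
$$\|Tv-v\|_\mu\le o(1)\|\nabla v\|,\qquad \mathcal E_W(\zeta)\ge c_\Lambda\|\zeta\|_\mu^2,$$
*and*
$$\big|\mathcal Q_0(u)-\|v\|^2\big|\le o(1)\|v\|^2+2\|\zeta\|_\mu^2,\tag{19}$$
$$\big|\mathcal Q_1(u)-\|\nabla v\|^2\big|\le C\Lambda\|\nabla v\|^2+C_\Lambda\|\zeta\|_\mu^2,\tag{20}$$
$$\Big|\mathcal Q_2(u)-\Big(\|\Delta v\|^2-\frac\kappa N\|\nabla v\|^2+\mathcal E_W(\zeta)\Big)\Big|\le C\Lambda[\nabla v]^2+o(1)\|\zeta\|_\mu^2.\tag{21}$$
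*The constant $C$ does not depend on $\Lambda$.*

**Proof:** By (10) and (12), $\|v\|_\mu=(1+o(1))\|v\|$ on $E_\Lambda$. We may thus regard $E_\Lambda$ as a subspace of $L^2(\mu)$. Let $\mathcal Z$ be its orthogonal complement, $\Pi$ the orthogonal projection onto $\mathcal Z$, and $\mathcal A=\Pi\mathcal L|_{\mathcal Z}$. Let $P$ be the orthogonal projection of $L^2(dx)$ onto $E_\Lambda$. By (8), $\|\mathcal L\|\le C$.

*Lower bound at short wavelengths.* Put $m_\Lambda=\inf_{|q|>\Lambda}m(q)\in(0,w]$. Suppose that $\mathcal A\zeta=\lambda\zeta$, with $\|\zeta\|_\mu=1$ and $\lambda\le m_\Lambda/2$. Then $\mathcal L\zeta=\lambda\zeta+p$ for some $p\in E_\Lambda$ with $\|p\|\le C$. Since $W*\mu=w+o(1)$, the function
$$f=\frac{W*(\zeta\mu)+p}{w-\lambda}$$
satisfies $\|f-\zeta\|_\mu=o(1)$. By (12), $\|f\|_\sharp\le C$. Then (10) gives $\|f\|=1+o(1)$ and $\|Pf\|=o(1)$. Using (13) and (10),
$$\lambda=\langle f,\mathcal Lf\rangle_\mu+o(1)=\langle f,\mathcal L_0f\rangle+o(1)\ge m_\Lambda-o(1).$$
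This is a contradiction. Hence $\mathcal A\ge c_\Lambda:=m_\Lambda/2$.

*Construction of $T$.* For $v\in E_\Lambda$, write $v(x+z)-v(x)=z\cdot\nabla v(x)+\mathcal R(x,z)$. Applying (11) to the remainder gives
$$\|\mathcal Lv-\mathcal L_0v-Y\|_\mu\le o(1)\|\Delta v\|,\qquad Y=\sum_a\partial_av\cdot(V_a*\nu).\tag{22}$$
The term $Y$ is the imbalance described in Remark 1. By (15), $\|Y\|_\sharp\le C[\nabla v]$, and by (13), $\|Y\|_\mu\le o(1)\|\nabla v\|$.

Define $Tv=v-\mathcal A^{-1}\Pi\mathcal Lv$. Since $Tv-v\in\mathcal Z$, the representation $u=Tv+\zeta$ exists and is unique. Since $\Pi\mathcal L_0v=0$, we have $\|Tv-v\|_\mu\le o(1)\|\nabla v\|$, and (19) follows. Also $\Pi\mathcal LTv=0$, so that
$$\mathcal E_W(Tv+\zeta)=\mathcal E_W(v)-\mathcal D(v)+\mathcal E_W(\zeta),\qquad \mathcal D(v)=\langle\Pi\mathcal Lv,\mathcal A^{-1}\Pi\mathcal Lv\rangle_\mu.\tag{23}$$
In the next two steps we normalize $[\nabla v]=1$.

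*Leading-order calculation of $\mathcal E_W(v)$.* Insert $\mu=dx+\nu$ in (7) and use (17). This gives
$$\mathcal E_W(v)=\langle v,\mathcal L_0v\rangle+\int\Gamma\,d\nu+o(1),\qquad\Gamma(x)=\int W(z)[v(x+z)-v(x)]^2dz .$$
The first term is $\|\Delta v\|^2+O(\Lambda^2)$. Because the first and second moments of $W$ vanish,
$$\Gamma=2\sum_ab_a\,\partial_av+\int W(z)\mathcal R(\cdot,z)^2dz,\qquad b_a=\int V_a(z)v(\cdot+z)\,dz .$$
For $z$ in the support of $W$, the function $\mathcal R(\cdot,z)$ belongs to $E_\Lambda$ and has norm at most $C\|\Delta v\|$. By (10), it contributes $o(1)$ to $\int\Gamma\,d\nu$.

Next, $\|b_a\|\le C\Lambda$, because $\nabla m=O(|q|^3)$. Fix an even $\phi\in C_c^\infty$ whose Fourier transform is at least $1/2$ on the unit ball. Write $b_a=\phi*b_a'$ with $\|b_a'\|\le2\|b_a\|$. By (16) with $J=\phi*\phi$,
$$\Big|\int b_a\,\partial_av\,d\nu\Big|\le\|b_a'\|\,\|\phi*(\partial_av\,\nu)\|\le C\Lambda .$$
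Therefore
$$\mathcal E_W(v)=\|\Delta v\|^2+O(\Lambda)+o(1).\tag{24}$$

*Leading-order calculation of $\mathcal D(v)$.* Write $\psi(D)$ for the Fourier multiplier with symbol $\psi$. Let $\psi_\Lambda=\mathbf 1_{|q|>\Lambda}/m$ and $\chi=\psi_\Lambda(D)Y$. Then $\mathcal L_0\chi=Y-PY$, or equivalently $w\chi=Y-PY+W*\chi$. By (12), $\|\chi\|_\sharp\le C_\Lambda$.

Since $P\chi=0$, (10) gives $\|\chi-\Pi\chi\|_\mu=o(1)$. By (13) and (22), in $L^2(\mu)$,
$$\mathcal A\Pi\chi=\Pi Y+o(1)=\Pi\mathcal Lv+o(1).$$
Hence $\mathcal D(v)=\langle Y,\chi\rangle_\mu+o(1)=\langle Y,\chi\rangle+o(1)$.

Let $Y'=\sum_aV_a*(\partial_av\,\nu)$. Applying (11) to $\partial_av-\partial_av(x)$ gives $\|Y-Y'\|=o(1)$. It follows that
$$\mathcal D(v)=\langle Y',\psi_\Lambda(D)Y'\rangle+o(1).$$

We claim that, for every fixed continuous radial $\psi$ with a finite limit at infinity,
$$\langle Y',\psi(D)Y'\rangle=\frac{\|\nabla v\|^2}{N\,d(2\pi)^d}\int\psi\,|\nabla m|^2dq+o(1).\tag{25}$$
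Suppose first that $\psi$ is a constant plus the Fourier transform of a radial $C_c^\infty$ function. Then the left side equals
$$\sum_{a,a'}\iint J_{aa'}(x-y)\,\partial_av(x)\,\partial_{a'}v(y)\,\nu(dx)\nu(dy),$$
where $J_{aa'}$ is continuous, compactly supported, and has Fourier transform $\psi\,\partial_am\,\partial_{a'}m$. In this case (25) follows from (16) and radial symmetry. The general case follows by uniform approximation of $\psi$, because $\|Y'\|\le C$ and $\nabla m\in L^2$.

The symbol $\psi_\Lambda$ lies between two such continuous functions, which take values in $[0,1/m]$ and equal $1/m$ for $|q|\ge2\Lambda$. The left side of (25) is monotone in $\psi$. Consequently
$$\mathcal D(v)=\frac\kappa N\|\nabla v\|^2+O(\Lambda^{d+2})+o(1).$$
With (23) and (24), this proves (21) for $\mathcal E_W$ in place of $\mathcal Q_2$.

*Calculation of the forms with non-negative kernels.* Fix $r>0$. In $\mathcal E_{K_r}(v)$, replace $\mu(dy)$ by $dy$, using (11) for $[v-v(x)]^2$. Then replace $\mu(dx)$ by $dx$, using (10) for $v(\cdot+z)-v$. Both errors are $o(1)\|\nabla v\|^2$. Thus
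$$\mathcal E_{K_r}(v)=\frac{r^2B_2}{2d}\big(1+O(\Lambda^2)+o(1)\big)\|\nabla v\|^2 .$$
Since $0\le\mathcal E_{K_r}\le C\|\cdot\|_\mu^2$, the Cauchy–Schwarz inequality and (9) give (20). They also give $\mathcal E_{K_r}(u)\le C(\|\nabla v\|^2+\|\zeta\|_\mu^2)$. As $\epsilon_r=o(1)/N$, the difference $\mathcal Q_2-\mathcal E_W$ is absorbed in the right side of (21). ∎

### E. Spectrum of the Generalized Curvature

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $\overline{\mathcal S_2}$ relative to $\overline{\mathcal S_0}$. Let $\lambda_1^*\le\lambda_2^*\le\cdots$ be the eigenvalues of $\Delta^2+\tau\Delta$, namely the numbers $|k|^4-\tau|k|^2$ with $k\in(2\pi/L)\mathbb Z^d$.

**Theorem 2** (Spectrum of the Sample Curvature Constraint). *Assume Condition 4, and let $j_n=o(M^d)$. Then*
$$\max_{j\le j_n}\left|\frac{\lambda_j+\tau^2}{\lambda_j^*+\tau^2}-1\right|\to0\quad\text{in probability.}\tag{26}$$
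*If also $\tau L^2\to\infty$, then*
$$\lambda_1=-\frac{\kappa^2+o(1)}{4\rho^2h^{2d+4}},$$
*and the number of negative eigenvalues is $(1+o(1))\,|B(0,1)|\,(L\sqrt\tau/2\pi)^d$.*

**Proof:** Let $\sigma=\kappa/N=h^2\tau$, and define on $E_\Lambda$
$$\mathcal F(v)=\|\Delta v\|^2-\sigma\|\nabla v\|^2+\sigma^2\|v\|^2\ge\tfrac12\big(\|\Delta v\|^2+\sigma^2\|v\|^2\big).$$
In particular $[\nabla v]^2\le C\mathcal F(v)$. By Theorem 1, for small $\Lambda$,
$$(\mathcal Q_2+\sigma^2\mathcal Q_0)(Tv+\zeta)\ge(1-C\Lambda)\mathcal F(v)+\tfrac12c_\Lambda\|\zeta\|_\mu^2,$$
$$(\mathcal Q_2+\sigma^2\mathcal Q_0)(Tv)\le(1+C\Lambda)\mathcal F(v).$$
Let $f_j$ be the eigenvalues of $\mathcal F$ relative to $\|v\|^2$. The min-max principle and (19) give
$$(1-C\Lambda)\min\{f_j,c_\Lambda/4\}\le h^4(\lambda_j+\tau^2)\le(1+C\Lambda)f_j,\qquad j\le\dim E_\Lambda .$$
Since $j_n=o(M^d)$ and $\sigma\to0$, we have $f_{j_n}\to0$. The symbol of $\mathcal F$ is at least $\Lambda^4/2$ for $|q|>\Lambda$. Hence $f_j=h^4(\lambda_j^*+\tau^2)$ for $j\le j_n$ and large $n$. As $\Lambda$ is arbitrary, (26) follows.

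If $\tau L^2\to\infty$, the lattice of the vectors $k/\sqrt\tau$ becomes dense, so $\lambda_1^*/\tau^2\to-1/4$. For the count, apply (26) to the indices with $\lambda_j^*\le\tau^2$, of which there are $O(M^dN^{-d/2})$. Count the lattice points with $|k|^4-\tau|k|^2<\pm\epsilon\tau^2$, and let $\epsilon\to0$. ∎

### F. Small Bandwidths

EH choose $h$ proportional to an average near-neighbor distance, so that $N$ is of order one. Condition 4 then fails. The next lemma covers this case, including bandwidths computed from the sites.

**Lemma 6.** *Fix $N_0>0$. W.h.p., $\lambda_1\le-h^{-4}(\log n)^{-11}$ simultaneously for all $h$ with $N_0\le\rho h^d\le(\log n)^3$.*

**Proof:** First fix $h$. By (8), w.h.p. $\|\mathcal L\|\le b:=C\log n$. Choose a torus frequency with $|q|\asymp(\log n)^{-3}$, and put $u(x)=e^{iq\cdot x}$. Then $\mathcal Lu(x_j)=y_j\,u(x_j)$, where
$$y_j=\frac1N\sum_{l\ne j}W(x_l-x_j)\big(1-e^{iq\cdot(x_l-x_j)}\big).$$
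Let $\alpha_1=n^{-1}\sum y_j$ and $\alpha_2=n^{-1}\sum|y_j|^2$. If $\lambda$ is the least eigenvalue of $\mathcal L$, then $(\mathcal L-\lambda)(b-\mathcal L)\ge0$. Testing this inequality on $u$ gives
$$-\lambda\ge\alpha_2/b-2|\alpha_1| .$$
The means satisfy
$$\mathbb E\alpha_1=(1-n^{-1})m(q)=O\big((\log n)^{-12}\big),\qquad\mathbb E\alpha_2\ge\operatorname{Var}y_1\ge\frac{c|q|^2}N\ge c(\log n)^{-9}.$$
Resampling one site changes $n\alpha_1$ and $n\alpha_2$ by at most $CD^3$, where $D$ counts the sites within a fixed distance of its old or new position. By the Efron–Stein inequality, both variances are $O((\log n)^{18}/n)$. Hence $\lambda\le-c(\log n)^{-10}$ w.h.p. By (8) and Lemma 2, the difference $\mathcal Q_2-\mathcal E_W$ is negligible.

For uniformity in $h$, take a grid of spacing $(\log n)^{-15}$ in $\log h$. At each grid point, the bound on $\lambda$ holds, and the normalized sums of Lemma 2 are within $(\log n)^{-14}$ of their limits, except with probability $O(n^{-1/2})$. These sums and $\mathcal L$ are Lipschitz in $\log h$ with constant $C\log n$, by (8). A union bound completes the proof. ∎

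**Remark 2.** Let $L$ be fixed. If $\tau$ is bounded, then $N^{1+d/2}\ge c\rho$, so Condition 4 holds. If $\tau\to\tau_\infty<\infty$, each $\lambda_j$ therefore converges to the corresponding eigenvalue of $\Delta^2+\tau_\infty\Delta$. If $\tau\to\infty$, Theorem 2 and Lemma 6 give $\lambda_1\to-\infty$. Thus the spectrum converges to that of $\Delta^2$ if and only if $nh^{d+2}\to\infty$.

Below the scale $\ell_n$, rare local configurations produce much lower eigenvalues than (26) predicts. The argument is of the type introduced by Lifshitz (1964). Its dependence on $d$ parallels that of weakly coupled bound states (Simon, 1976).

**Theorem 3** (Optimality of Condition 4). *If $N\to\infty$ and $N/\ell_n\to0$, then $\lambda_1/\tau^2\to-\infty$ in probability.*

**Proof:** *Construction of an unstable density.* The continuous function $J(z)=(z^{(1)})^2W(z)$ vanishes at zero but not identically. It is therefore not positive semidefinite. Choose a continuous, compactly supported $\theta$ with $|\theta|\le1$ and
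$$\tfrac12\iint J(x-y)\theta(x)\theta(y)\,dx\,dy=-c_0<0 .$$
By subtracting a distant translate, we may assume that $\int\theta=0$.

Let $v$ be smooth, supported in $B(0,R)$, and equal to $x^{(1)}$ at all points within the range of $W$ from the support of $\theta$. Put $\Phi(x,y)=W(x-y)[v(x)-v(y)]^2$. Then $\Gamma=\int\Phi(\cdot,y)\,dy$ vanishes on the support of $\theta$. Since $m(q)\le C|q|^4$, for $0<\varepsilon\le1$,
$$I:=\tfrac12\iint\Phi(x,y)(1+\varepsilon\theta(x))(1+\varepsilon\theta(y))\,dx\,dy\le C\|\Delta v\|^2-c_0\varepsilon^2 .$$

Let $\omega$ be smooth, equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Let $C'$ be a sufficiently large constant and $A\ge1$ an arbitrary one.

* For $d=1$, take $\varepsilon^2=A/\sqrt N$, $R=C'/\varepsilon^2$ and $v=x\,\omega(|x|/R)$. Then $\|\Delta v\|^2\le C/R$.
* For $d=2$, take $\varepsilon^2=C'/\log N$, $R=N^{1/4}$ and $v=x^{(1)}\omega(\log|x|/\log R)$. Then $\|\Delta v\|^2\le C/\log R$.
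* For $d\ge3$, take $\varepsilon=1$ and $v=x^{(1)}\omega(|x|/R)$, so that $\|\Delta v\|^2\le CR^{d-2}$. Replace $\theta$ by a sum of $cR^d$ well-separated translates inside $B(0,R/3)$. This multiplies $c_0$ by $cR^d$. Fix $R$ large.

In every case $I\le-c\varepsilon^2$, $\|\Delta v\|\le C\varepsilon$ and $|\nabla v|\le C$. Moreover, $R^d\le C\sqrt N$ and $\sqrt N\le N\varepsilon^2=o(\log n)$.

*Calculation under the perturbed density.* Suppose that the sites have density $M^{-d}(1+\varepsilon\theta)$. Then $\mathcal E_W(v)$ has mean $(1-n^{-1})I$. The vanishing second moments give $|\Gamma|\le C\int|W(z)\mathcal R(\cdot,z)|\,dz$, so $\|\Gamma\|\le C\varepsilon$. The variance formula for a U-statistic yields
$$\operatorname{Var}\mathcal E_W(v)\le\frac CN\|\Gamma+\varepsilon J*\theta\|^2+\frac C{N^2}\iint\Phi^2\le\frac{C\varepsilon^2}N+\frac{CR^d}{N^2}=o(\varepsilon^4).$$
Also $\|v\|_\mu^2\le CR^{d+2}$ w.h.p. Hence, w.h.p., the least eigenvalue of $\mathcal L$ is at most $-c\varepsilon^2R^{-d-2}$. In the three cases this bound is
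$$-\frac{cA^4}{N^2},\qquad-\frac c{N\log N},\qquad -c,\tag{27}$$
with $c$ independent of $A$.

*Return to the uniform density.* Choose $S\ge cM^d\ge\sqrt n$ translates $\theta_l$ of $\theta$ with disjoint supports. The bound (27) is a translation-invariant event, so it holds w.h.p. under the mixture of the $S$ perturbed laws. The likelihood ratio of this mixture is $S^{-1}\sum_l\prod_i(1+\varepsilon\theta_l(x_i))$. Under the uniform law it has mean one and variance
$$\frac1S\left[\big(1+\varepsilon^2\|\theta\|^2M^{-d}\big)^n-1\right]\le\frac{e^{CN\varepsilon^2}}{\sqrt n}\to0 .$$
Thus (27) also holds w.h.p. for uniform sites. The difference $\mathcal Q_2-\mathcal E_W$ has norm $O_P(n^{-1/2}\log n)$ and is negligible. Since $h^4\tau^2=\kappa^2/N^2$ and $A$ is arbitrary, the theorem follows. ∎

## V. Permissibility of the Kernel FGC Energy

In this section $\eta_0,\eta_1,\xi$ are fixed. When $H$ is permissible, $X$ denotes the Gaussian vector with density proportional to $e^{-H}$. All variances are conditional on the sites.

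**Theorem 4** (Permissibility Threshold and Limiting Field). *Assume Condition 5, and suppose that $\eta_1-\xi^2\tau\to\eta_1^*\in[-\infty,\eta_1]$.*

*(a) If $\eta_1^*<-2$, then w.h.p. $H$ takes negative values.*

*(b) If $\eta_1^*>-2$, then w.h.p. $H$ is permissible. For every $f\in C_c^\infty(\mathbb R^d)$ with Fourier transform $\tilde f$,*
$$\operatorname{Var}\Big[\frac1\rho\sum_if(s_i)X_i\Big]\to\int|\tilde f(k)|^2\,\tilde G(k;\eta_1^*)\,\frac{dk}{(2\pi)^d}\quad\text{in probability.}\tag{28}$$

**Proof:** Put $t=\xi/h$, which tends to infinity. Then
$$2H=\frac{h^d}{\eta_0\xi^d}\,\mathcal H,\qquad \mathcal H=\mathcal Q_0+\eta_1t^2\mathcal Q_1+t^4\mathcal Q_2 .$$
By passing to subsequences, it suffices to consider two cases.

*The case $N\le(\log n)^3$.* Condition 5 gives $t\ge n^c$, so $\eta_1^*=-\infty$. Let $u$ be an eigenvector for $\lambda_1$. By (8) and Lemma 6,
$$\mathcal H(u)\le\big[1+Ct^2\log n-t^4(\log n)^{-11}\big]\|u\|_\mu^2<0 .$$

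*The case $N>(\log n)^3$.* Condition 4 holds. Define
$$\mathcal H^*(v)=\|v\|^2+(\eta_1-\xi^2\tau)\,t^2\|\nabla v\|^2+t^4\|\Delta v\|^2 .$$
Since $t^2\kappa/N=\xi^2\tau$, Theorem 1 gives
$$\begin{aligned}\big|\mathcal H(Tv+\zeta)-\mathcal H^*(v)-t^4\mathcal E_W(\zeta)\big|\le{}& C\Lambda\big[\|v\|^2+(1+\xi^2\tau)t^2\|\nabla v\|^2+t^4\|\Delta v\|^2\big]\\&+o(1)\,t^4\|\zeta\|_\mu^2.\end{aligned}\tag{29}$$

Let $\eta_1^*<-2$. Since $L\to\infty$, there is a torus frequency with $t|q|\to1$. For $v=\cos(q\cdot x)$ and large $n$, (29) gives
$$\mathcal H(Tv)\le\big[2+\eta_1-\xi^2\tau+C\Lambda(1+\xi^2\tau)\big]\|v\|^2 .$$
This is negative for small $\Lambda$, which proves (a).

Let $\eta_1^*>-2$. Then $\tau$ is bounded, and the bracket in (29) is at most $C\mathcal H^*(v)$. Hence
$$\mathcal H(Tv+\zeta)\ge(1-C\Lambda)\mathcal H^*(v)+\tfrac12c_\Lambda t^4\|\zeta\|_\mu^2,\qquad\mathcal H(Tv)\le(1+C\Lambda)\mathcal H^*(v).\tag{30}$$
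For small $\Lambda$ this proves permissibility.

*Calculation of the variance.* Put $f_h(x)=h^{d/2}f(hx)$, so that $\|f_h\|_\sharp\le C$. The variance in (28) equals
$$\eta_0\xi^d\sup_{u\neq0}\frac{\langle f_h,u\rangle_\mu^2}{\mathcal H(u)} .$$
For $u=Tv+\zeta$, Theorem 1, (10) and (30) give $\langle f_h,u\rangle_\mu=\langle f_h,v\rangle+o(1)\,\mathcal H(u)^{1/2}$. Up to a factor $1+O(\Lambda)$ and an additive $o(1)$, the variance is therefore
$$\eta_0\xi^d\sup_{v\in E_\Lambda}\frac{\langle f_h,v\rangle^2}{\mathcal H^*(v)}=\frac1{L^d}\sum_{|k|\le\Lambda/h}|\tilde f(k)|^2\,\tilde G(k;\eta_1-\xi^2\tau),$$
where $k\in(2\pi/L)\mathbb Z^d$. This Riemann sum converges to the integral in (28). Letting $\Lambda\to0$ completes the proof. ∎

**Remark 3.** For $\eta_1>-2$, we have $\xi^2\tau=(\eta_1+2)(h_c/h)^{d+2}$. The energy is thus w.h.p. impermissible for $h\le(1-\epsilon)h_c$ and w.h.p. permissible for $h\ge(1+\epsilon)h_c$. The theorem does not decide the case $h/h_c\to1$. The nominal shape coefficient is recovered only if $h/h_c\to\infty$. If $\tau$ has a finite limit $\tau_\infty$, the shift can be compensated by using $\eta_1+\xi^2\tau_\infty$ in (4).

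**Theorem 5** (Nugget Effect of Permissible Models). *Assume Condition 5, and suppose that $H$ is permissible w.h.p. Then $\limsup\xi^2\tau\le\eta_1+2$ and, uniformly in $i$,*
$$\operatorname{Var}[X_i\mid X_j,\ j\ne i]=(1+o(1))\,\frac{\eta_0\,\kappa}{w\,\xi^2\tau}\left(\frac\xi h\right)^{d-2}.\tag{31}$$

**Proof:** The first statement is Theorem 4(a), applied along subsequences. Hence $\tau$ is bounded, $N^{1+d/2}\ge c\rho$, and Condition 4 holds.

Let $\mathbf 1_i$ be the indicator of site $i$. The conditional variance is $1/(2H[\mathbf 1_i])$. By (13),
$$\mathcal E_W(\mathbf 1_i)=\frac1{N^2}\sum_{j\ne i}W(x_i-x_j)=\frac{w+o(1)}N .$$
The forms $\mathcal Q_0$ and $\mathcal E_{K_r}$ are $O(1/N)$ at $\mathbf 1_i$. By (9), $\mathcal H(\mathbf 1_i)=t^4(w+o(1))/N$. The conditional variance is therefore $(1+o(1))\,\eta_0\xi^{d-4}\rho h^4/w$. Substituting $\rho h^{d+2}=\kappa/\tau$ gives (31). ∎

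For $d\le3$ and $\eta_1>-2$, the continuum field (1) is mean-square continuous, so its leave-one-out variance tends to zero as the sites become dense. By (31), the same variance in a permissible kernel model is asymptotically at least $\eta_0\kappa/[w(\eta_1+2)]$ for $d=2$, and it diverges for $d=3$. In these dimensions the kernel model can reproduce the local averages of the FGC field, but no bandwidth allowed by Conditions 3 and 5 reproduces its point values.
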